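# On the stability of weight recovery in deep finite-width residual networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the weights of a deep network can be recovered when its output is observed with noise. Recovery methods remove one layer at a time and pass their errors on, so a direct analysis asks for a precision that is exponential in the depth. We show that this loss can be avoided in ReLU residual networks with Gaussian weights, a scalar output and the usual $1/\sqrt L$ scaling, once the depth $L$ exceeds a fixed power of the width. From queries with arbitrary errors of size $\eta\le 1/\mathrm{poly}(L)$, a polynomial-time algorithm recovers all $L$ layers, up to symmetries, with error $\mathrm{poly}(L)\,\eta$. Noise of constant variance therefore costs only polynomially many queries, and at fixed width polynomially many random examples suffice. Lastly, we show that the activation function is decisive: with a smooth activation, no algorithm recovers the weights at any inverse-polynomial noise level.

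## 1 Introduction

How much a neural network reveals about its weights is a basic question in learning theory. It is the identifiability problem for deep models, and it governs whether a deployed model can be copied through its interface. We group the existing results as follows.

- *Identifiability:* the function determines the weights, up to symmetries, for generic tanh networks [1] and for certain ReLU networks [2]. Rolnick and Kording [3] showed that the bends of the boundaries between linear regions reveal the order of the neurons and the weights between them, and they outlined an extension to ResNets. These results assume that the function is known exactly.

- *Provable algorithms:* ReLU networks with one hidden layer can be learned from queries in polynomial time [4, 5]. Daniely and Granot [6] reached two hidden layers with exact queries. Tang et al. [7] recover deep input-convex polynomial networks by repeatedly inverting the layers already found. In the worst case, learning deep ReLU networks from queries is cryptographically hard [8].

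- *Cryptanalytic extraction:* the attacks of [9, 10] apply to deeper networks and are validated experimentally. Numerical imprecision is one of their main obstacles, and recent work on it reaches eight layers [11].

- *Stability:* in general, networks that compute close functions need not have close weights [12]. Positive results are known for restricted classes of shallow ReLU networks [13].

*What happens to a deep network when its output is noisy?* If each recovered layer multiplies the error by a condition number, then $L$ layers require at least order $L$ correct bits per answer. This is harmless with exact queries. Under statistical noise, however, each further bit quadruples the number of queries. Chen, Klivans and Meka [5] raised the possibility that injected noise makes extraction provably hard. To our knowledge, no earlier recovery guarantee for deep ReLU networks has an error bound that is polynomial in the depth.

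We answer this question for Gaussian ResNets whose depth is large compared with their width. We make three contributions.

1. For ReLU, we recover every layer in polynomial time from a scalar output with adversarial errors of inverse-polynomial size. The error in the weights is linear in the noise and polynomial in the depth.
2. We deduce polynomial bounds for queries with noise of constant variance and, at fixed width, for random examples. We also deduce that, on a set of weights of high probability, the map from functions to weights has a polynomial Lipschitz constant.
3. For smooth activations such as tanh and GELU, we prove that such recovery is information-theoretically impossible.

The longer proofs are in the appendix, with a pointer after each statement.

## 2 The recovery problem

Consider the ResNet of depth $L$, embedding dimension $n$ and hidden width $m$ given by

$$x_0=x\in\mathbb R^n,\qquad x_l=x_{l-1}+\alpha B_l\,\phi(A_lx_{l-1}),\qquad f(x)=b^\top x_L. \tag{1}$$

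The entries of $A_l\in\mathbb R^{m\times n}$ and $b\in\mathbb R^n$ are $\mathcal N(0,1/n)$, those of $B_l\in\mathbb R^{n\times m}$ are $\mathcal N(0,1/m)$, and all are independent. Except in Section 4, $\phi(z)=\max(z,0)$. The main case is $\alpha=L^{-1/2}$, the scale at which the network has a non-trivial infinite-depth limit [14, 15]. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

An *$\eta$-oracle* takes a unit vector $x$ and returns a number within $\eta$ of $f(x)$. Its errors may depend on the weights and on earlier queries. By homogeneity, it evaluates $f$ at any $x$ with error $\eta|x|$.

The *gate* of a neuron is $1$ if its pre-activation is positive and $0$ if it is negative. At zero we allow either value. Let $D_l(x)$ be the diagonal matrix of the gates of layer $l$, and let

$$J_l(x)=(I+\alpha B_lD_l(x)A_l)\cdots(I+\alpha B_1D_1(x)A_1),\qquad J_0=I.$$

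Neurons can be permuted and rescaled without changing $f$. They can also be reversed, using the identity $\phi(z)=z+\phi(-z)$, which [6] uses for shallow networks. We remove the scales and orientations by a normal form, in which every neuron is inactive at the first basis vector $e_1$.

**Proposition 1 (Normal form).** *Suppose that the matrices $M_l=J_l(e_1)$ are invertible. Let $S_l=I-2D_l(e_1)$, and let $R_l$ be the diagonal matrix of the row norms of $A_lM_{l-1}$. Define*

$$U_l=R_l^{-1}S_lA_lM_{l-1},\qquad V_l=\alpha M_l^{-1}B_lR_l,\qquad a=M_L^\top b.$$

*Then $y_l=M_l^{-1}x_l$ satisfies*

$$y_0=x,\qquad y_l=y_{l-1}+V_l\,\phi(U_ly_{l-1}),\qquad f(x)=a^\top y_L. \tag{2}$$

*The rows of $U_l$ are unit vectors, $U_le_1\le0$, and $y_l(e_1)=e_1$.*

*Proof.* Substitute $\phi(z)=D_l(e_1)z+\phi(S_lz)$ in (1) and multiply by $M_l^{-1}$. ∎

The last matrix $V_L$ affects $f$ only through $V_L^\top a$. Our target is therefore

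$$\theta=(U_1,\dots,U_L,\ V_1,\dots,V_{L-1},\ V_L^\top a,\ a),$$

which determines a ResNet of the same size computing $f=f_\theta$. Let $d(\theta,\theta')$ be the largest norm of the difference between corresponding components, minimized over orderings of the neurons in each layer.

## 3 Stable recovery with ReLU

**Theorem 1 (Recovery from noisy queries).** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $4\le n\le m$, $L\ge3$, $\delta\in(0,1/2]$, and*

$$0<\alpha\le\min\{L^{-1/2},(\delta/m)^C\},\qquad 0<\eta\le\alpha^C.$$

*Given these parameters, the algorithm uses at most $\alpha^{-C}$ queries and $\alpha^{-C}\log(1/\eta)$ arithmetic operations. With probability at least $1-\delta$ over the weights and its own randomness, for every $\eta$-oracle, it returns $\hat\theta$ such that*

$$d(\hat\theta,\theta)\le\alpha^{-C}\eta,\qquad \sup_{|x|=1}|f_{\hat\theta}(x)-f(x)|\le\alpha^{-C}\eta.$$

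The proof is in Appendices B to D. For $\alpha=L^{-1/2}$, the theorem applies when $L\ge(m/\delta)^{2C}$. All costs are then polynomial in $L$, with an exponent that does not depend on the width.

An inverse-polynomial bound on adversarial errors is necessary. Two networks that satisfy Lemma 1 below and differ in one block are within $\alpha^{0.99}$ of each other on the sphere.

**Corollary 1.** *Let $n,m,L,\delta,\alpha$ be as in Theorem 1, and let $\kappa\in(0,1)$.*

1. *If the answers carry independent $\mathcal N(0,1)$ noise, then $\alpha^{-O(1)}\kappa^{-2}$ queries suffice to obtain $d(\hat\theta,\theta)\le\kappa$ with probability $1-2\delta$.*
2. *The same holds without queries, from $(\alpha\kappa)^{-O(n)}$ independent examples $(x,f(x)+\mathcal N(0,1))$ with $x$ uniform on the sphere.*
3. *There is a set of weights of probability at least $1-3\delta$ on which*
$$d(\theta,\theta')\le\alpha^{-O(1)}\sup_{|x|=1}|f_\theta(x)-f_{\theta'}(x)|.$$

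The proof is in Appendix D. The rest of this section presents the three ingredients of Theorem 1.

### 3.1 No collapse on any input

Let $\Lambda=\alpha^{-c}$, where $c>0$ is a small absolute constant.

**Lemma 1 (Uniform conditioning).** *Under the assumptions of Theorem 1, the following hold with probability $1-O(1/\Lambda)$.*

- *(a) $\|A_l\|,\|B_l\|\le\Lambda$ for all $l$, and $1/\Lambda\le|b|\le\Lambda$.*
- *(b) For all $l$ and all $x\neq0$, the singular values of $J_l(x)$ lie in $[1/\Lambda,\Lambda]$.*
- *(c) For every unit $x$, at most $2n$ pre-activations of (1) have absolute value at most $\alpha^{11}$.*

The proof is in Appendix B. For a single input and one-matrix blocks, Hayou [14] ruled out collapse by Gaussian conditioning and an expansion of the log-norm. We use both devices in discrete time. To cover all inputs we use a net with a few exceptional gates, as in [16].

Lemma 1 lets us invert the layers already found, and thus query the remaining layers at points of our choice. These points are slightly misplaced. We need a measurement that is unaffected by the misplacement.

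### 3.2 A measurement that ignores the earlier layers

For a neuron $k$ of (2), let $\ell(k)$ be its layer, $z_k$ its pre-activation, $u_k$ its row of $U_{\ell(k)}$ and $v_k$ its column of $V_{\ell(k)}$. For a given pattern of gates and $\ell(j)<\ell(k)$, define

$$s_j=a^\top\frac{\partial y_L}{\partial y_{\ell(j)}}v_j,\qquad c_{kj}=u_k^\top\frac{\partial y_{\ell(k)-1}}{\partial y_{\ell(j)}}v_j.$$

Set $c_{kj}=0$ when $\ell(j)=\ell(k)$. The *sensitivity* $s_j$ depends only on the gates after layer $\ell(j)$.

**Proposition 2 (Crossings).** *Suppose that on some ball only the gates of $j$ and $k$ vary, with $\ell(j)\le\ell(k)$. Let $p^{00},p^{10},p^{01},p^{11}$ be the gradients of $f$, indexed by the gates of $j$ and $k$. Let $s_j^0,s_j^1$ be the values of $s_j$ for the two gates of $k$, and let $z_k^0$ be the linear form of $z_k$ when the gate of $j$ is $0$. Then*

$$p^{10}-p^{00}=s_j^0\nabla z_j,\qquad p^{11}-p^{01}=s_j^1\nabla z_j,\qquad s_j^1-s_j^0=s_kc_{kj}, \tag{3}$$

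$$p^{01}-p^{00}=s_k\nabla z_k^0,\qquad p^{11}-p^{10}=s_k(\nabla z_k^0+c_{kj}\nabla z_j). \tag{4}$$

*Proof.* On the ball, $z_j$ is linear, $z_k=z_k^0+c_{kj}\phi(z_j)$, and $f-s_j^0\phi(z_j)-s_k\phi(z_k)$ is linear. Differentiate. ∎

Equation (4) is the bending rule of [3]. Our use of (3) is different. Its two gradient jumps are parallel, and their ratio $s_j^1/s_j^0$ does not involve the Jacobian of the earlier layers. Our estimates of those layers are needed only to place one point in each of four regions. Once they are accurate enough for that, their error has no effect on the ratio.

Multiplying these ratios along the zero set of $z_j$ gives $s_j$ up to one constant, which is the scale of the neuron. The last identity in (3) then gives $c_{kj}$.

### 3.3 Errors that add across layers

Let $G_l=U_{l+1}V_l$ and $H_l=U_{l+2}V_l$. With $y=y_{l-1}$, the pre-activations of three consecutive layers are

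$$\begin{aligned}z^{(l)}&=U_ly,\\ z^{(l+1)}&=U_{l+1}y+G_l\phi(z^{(l)}),\\ z^{(l+2)}&=U_{l+2}y+H_l\phi(z^{(l)})+G_{l+1}\phi(z^{(l+1)}).\end{aligned} \tag{5}$$

The coefficients $c_{kj}$ therefore determine $G_l$ and $H_l$. Let $\Pi=[I_n\ \ 0]\in\mathbb R^{n\times m}$. As in the realization theory of linear systems [17], we have

$$U_{l+2}=T_l\,\Pi U_{l+1},\qquad T_l=H_l\Pi^\top(\Pi G_l\Pi^\top)^{-1},\qquad V_l=(\Pi U_{l+1})^{-1}\Pi G_l. \tag{6}$$

A single $T_l$ may have a large norm. However, the products of the matrices $\Pi T_l=(\Pi U_{l+2})(\Pi U_{l+1})^{-1}$ telescope, so the errors in the $T_l$ add up.

The algorithm has $L-2$ stages. Stage $l$ takes random three-dimensional slices of the space of $y_{l-1}$ and traces the zero sets on each slice. It picks out layers $l,l+1,l+2$, measures the ratios at their crossings, and applies (6).

## 4 Smooth activation functions

Call the *signature* of (1) the sequence of sign patterns of the matrices $A_{l+1}B_l$, for $l<L$. Each pattern is taken up to permuting and negating rows and columns, so the signature is invariant under the symmetries of Section 2.

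For ReLU, our algorithm finds the signature. Indeed $G_l=\alpha R_{l+1}^{-1}S_{l+1}A_{l+1}B_lR_l$, and its entries are at least $\alpha^{O(1)}$ in absolute value by (R2) in Appendix C. For smooth activations even this coarse information is lost.

**Theorem 2 (Smooth networks hide their weights).** *Let $\phi$ be infinitely differentiable, with bounded derivatives of every order $k\ge1$. Fix $n,m\ge2$ and $C>0$, let $\alpha=L^{-1/2}$, and allow queries in any fixed ball. There is an oracle with errors at most $L^{-C}$ against which every algorithm, with any number of queries, finds the signature with probability tending to $0$ as $L\to\infty$. The same holds for algorithms that make $L^C$ queries with independent $\mathcal N(0,1)$ noise.*

The proof, in Appendix E, is an entropy comparison of the kind used by Mandache [18] for inverse problems. The theorem covers tanh, softplus, GELU and SiLU. It concerns the weights, and does not say that the function is hard to approximate.

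## 5 Practical implications

**Noise as a defence.** For the ReLU networks of Theorem 1, $O(\log L)$ bits of each answer suffice when $\alpha=L^{-1/2}$. Independent noise of constant variance raises the cost of extraction by only a polynomial factor.

**The choice of activation.** Replacing ReLU by a smooth activation changes the cost of recovering the weights from noisy answers from polynomial to superpolynomial.

**The design of extraction algorithms.** Our method uses recovered layers to decide where to measure, and keeps them out of the measured quantities. This separation may help wherever precision limits the attainable depth.

## 6 Conclusion, discussion, and limitations

We showed that depth alone does not make weight recovery exponentially unstable. Deep Gaussian ReLU ResNets can be recovered in polynomial time from noisy scalar outputs, while their smooth counterparts cannot.

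The results are theoretical. The constant $C$ is large and we have not optimized it. We assume Gaussian weights, no biases and $m\ge n\ge4$. With the $1/\sqrt L$ scaling, we also need the depth to exceed a power of the width. Trained networks, and networks that are wider than they are deep, are not covered.

---

# Appendix

## A Conventions and standard facts

Constants are chosen in the following order.

- The exponents in $\Lambda^{O(1)}$ do not depend on $c$. We fix $c$ so small that each such factor is at most $\alpha^{-0.01}$.
- We use five scales $\tau,\gamma,\sigma,\rho,\varepsilon_0$. Each is a power of $\alpha$, with an absolute exponent that is large enough given the earlier ones. The letter $\varepsilon$ denotes a number in $[\eta,\varepsilon_0]$.
- $K$ denotes a factor $\alpha^{-O(1)}$ that may change between occurrences. It never depends on $\varepsilon_0$, $\varepsilon$, $\eta$ or the layer index. When $K$ multiplies or divides a power of a scale, its exponent depends only on the earlier scales.
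- $C$ is chosen last. In particular, $m/\delta\le\Lambda^{1/10}$ and $\alpha$ is below any given absolute constant.

The number of neurons $N=mL$ satisfies $N+1\le\alpha^{-3}$. We use four standard facts.

- **(F1)** A Gaussian variable of variance $v$ falls in a given interval of length $2t$ with probability at most $t/\sqrt v$.
- **(F2)** A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+t$, except with probability $e^{-t^2/2}$.
- **(F3)** The least singular value of a matrix with $k$ columns is at least $k^{-1/2}$ times the least distance from a column to the span of the others.
- **(F4)** For $r\le1$, the unit sphere of $\mathbb R^n$ has an $r$-net of size at most $(3/r)^n$.

## B Technical results on the weights

### B.1 Proof of Lemma 1

Part (a) follows from (F2) and the bound $\mathbb P(|b|\le1/\Lambda)\le(e/\Lambda^2)^{n/2}$.

*One layer.* Let $w$ be a unit vector determined by the first $l-1$ layers. Let $D$ be a diagonal $0/1$ matrix determined by these layers and $A_l$. Conditionally on them, $\xi=\alpha B_lDA_lw$ has the law of $\varsigma g$, where $g\sim\mathcal N(0,I_n)$ and $\varsigma^2=\alpha^2|DA_lw|^2/m$.

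Let $\mathbf 1_l$ be the indicator of $\|A_l\|,\|B_l\|\le\Lambda$. On this event $|\xi|\le1/2$, and hence

$$\big|\log|w+\xi|-w^\top\xi\big|\le|\xi|^2.$$

Put $q=100n/c$. If $\|A_l\|\le\Lambda$, then $q\varsigma^2\le1/4$, and

$$\mathbb E_{B_l}\big[\mathbf 1_l|w+\xi|^{\pm q}\big]\le\mathbb E\,e^{q\varsigma g_1+q\varsigma^2|g|^2}=(1-2q\varsigma^2)^{-n/2}\exp\Big(\frac{q^2\varsigma^2}{2-4q\varsigma^2}\Big)\le e^{3q^2\varsigma^2}.$$

The variable $n|A_lw|^2$ is $\chi^2_m$, and $\mathbb Ee^{t\chi_m^2}\le e^{2tm}$ for $0\le t\le1/4$. Averaging over $A_l$ therefore gives the bound $e^{6q^2\alpha^2/n}$.

Now take any sequence of such matrices $D$ and a fixed unit starting vector. We multiply the bounds over the layers, use $\alpha^2L\le1$, and apply Markov's inequality. The probability that (a) holds and the image after $l$ layers has norm outside $[2/\Lambda,\Lambda/2]$ is at most

$$2(2/\Lambda)^qe^{6q^2/n}\le2\Lambda^{-q/2}=2\alpha^{50n}.$$

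*A net.* Let $\mathcal W$ be an $\alpha^{12}$-net of the sphere, of size at most $\alpha^{-13n}$. For $w\in\mathcal W$ and a set $S$ of at most $2n$ neurons, take the gates of $w$ and reverse those in $S$. Let $J_l^{w,S}$ be the resulting product. There are at most $\alpha^{-6n}$ sets $S$. By a union bound, on (a) and except with probability $2\alpha^{18n-2}$,

$$2/\Lambda\le|J_l^{w,S}w'|\le\Lambda/2\qquad\text{for all }l,\ S,\text{ and }w,w'\in\mathcal W.$$

In particular $|x_l(w)|\ge1/\Lambda$.

Given the earlier layers, the pre-activations of layer $l$ at $w$ are independent Gaussians of variance $|x_{l-1}(w)|^2/n$. When $|x_{l-1}(w)|\ge1/\Lambda$, each lies in $[-2\alpha^{11},2\alpha^{11}]$ with probability at most $\alpha^{10.5}$. So, outside a further event of probability $\alpha^{-13n-6n+21n}$, every $w\in\mathcal W$ has fewer than $2n$ pre-activations in this interval.

*All inputs.* Suppose that (b) holds before layer $l$. Then the pre-activations up to layer $l$ are $\Lambda^2$-Lipschitz. Between a unit $x$ and its nearest $w\in\mathcal W$, they change by at most $\alpha^{11}$. Hence $J_l(x)=J_l^{w,S}$ for some admissible $S$.

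Since $\mathcal W$ is a net, $\|J_l(x)\|\le\Lambda$, and the least singular value is at least $2/\Lambda-\Lambda\alpha^{12}\ge1/\Lambda$. This proves (b) by induction. The same comparison of $x$ with $w$ proves (c). ∎

On the event of Lemma 1, each block is the identity plus a $1/2$-Lipschitz map, and is therefore a bijection. It follows that every map $y_l\mapsto y_{l'}$ is a $\Lambda^4$-bi-Lipschitz bijection, and that

$$\|U_l\|\le\Lambda,\qquad\|R_l\|\le\Lambda^2,\qquad\|V_l\|\le\alpha\Lambda^4,\qquad\Lambda^{-2}\le|a|\le\Lambda^2. \tag{7}$$

### B.2 Non-degeneracy

**Lemma 2.** *With probability $1-O(1/\Lambda)$, the conclusions of Lemma 1 hold together with the following.*

- *(a) Distinct neurons $j,k$ at most two layers apart satisfy $\sin\angle(u_j,u_k)\ge\alpha^{0.7}$.*
- *(b) For all $l$ and $j$, the quantities $\|(\Pi U_l)^{-1}\|$, $\|(V_l\Pi^\top)^{-1}\|$ and $1/|v_j|$ are at most $K$.*

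*Proof.* (a) Let $\ell(j)\le\ell(k)=l$. Condition on the earlier layers and the other rows of $A_l$. The matrix $M_{l-1}^\top$ changes sines of angles by a factor at most $\Lambda^2$. Failure therefore places the row of neuron $k$ in $A_l$ within $\Lambda^3\alpha^{0.7}$ of a fixed line.

As $n\ge4$, this constrains three independent coordinates, and has probability at most $\Lambda^{O(1)}\alpha^{2.1}$. There are at most $3m^2\alpha^{-2}$ pairs.

(b) By (F1) and (F3), with probability $1-\alpha$, the least singular values of all $\Pi A_l$ and $B_l\Pi^\top$ are at least $\alpha^4$, and so are the norms of all rows of $A_l$ and all columns of $B_l$. The claim follows from the formulas of Proposition 1. ∎

We call the event of Lemma 2 $\Omega$. Fix $l\le L-2$ and write $f=g\circ F$, where $F(x)=y_{l-1}$. Neurons before layer $l$ are *old*, and the others are *new*.

### B.3 Approximate inversion

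**Lemma 3.** *On $\Omega$, changing each component of $\theta$ by at most $\varepsilon$ changes $f(x)$ and each $y_i(x)$, $i<L$, by at most $K\varepsilon|x|$. Given such estimates of the old layers and $|y|\le2\Lambda$, we can compute a point within $K\varepsilon$ of $F^{-1}(y)$. We can thus evaluate $g(y)$ with error $K\varepsilon$.*

*Proof.* Replace the blocks one at a time, starting with the first. Replacing block $i$ moves its output by at most $3\Lambda\varepsilon|\hat y_{i-1}|$, where $\hat y$ is the perturbed trajectory. The later true blocks enlarge this by at most $\Lambda^4$. By induction $|\hat y_i|\le2\Lambda^4|x|$, and summing over $i$ proves the first claim.

The estimated blocks are the identity plus $1/2$-Lipschitz maps. As in [19], fixed-point iteration inverts them, and $K\log(1/\eta)$ operations invert their composition $\hat F$ to accuracy $\eta$. Finally, $x=\hat F^{-1}(y)$ satisfies $|F(x)-y|\le K\varepsilon|x|$, and $F$ is bi-Lipschitz. ∎

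### B.4 Old neurons at a random point

**Lemma 4.** *Fix old layers that satisfy Lemma 1. Let $\psi(y)$ be the pre-activation in (2) of an old neuron at the input $F^{-1}(y)$. If $Y\sim\mathcal N(\mu,\varsigma^2I)$ with $0<\varsigma\le1$, then*

$$\mathbb P\big(|\psi(Y)|\le2\tau,\ |Y|\ge\alpha^5\big)\le K\tau/\varsigma.$$

*Proof.* Fix $y^*\ne0$ and consider the ball of radius $\alpha^{12}|y^*|$ around it. Let $x^*=F^{-1}(y^*)$. By Lemma 1(c), at most $2n$ old gates vary on the preimage of the ball. For $x$ in this preimage and $i<l$,

$$J_i(x)-J_i(x^*)=\alpha\sum_{r\le i}J_i(x)J_r(x)^{-1}B_r\big(D_r(x)-D_r(x^*)\big)A_rJ_{r-1}(x^*).$$

This has norm at most $2n\alpha\Lambda^5$. Hence $\nabla\psi$ varies by at most $\alpha\Lambda^{O(1)}$ on the ball, while $|\nabla\psi|\ge\Lambda^{-4}$. So $\psi$ increases with slope at least $\Lambda^{-4}/2$ along one fixed direction throughout the ball.

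Write $Y=Y^*+\varsigma\alpha^{19}Z$, with $Y^*$ Gaussian and $Z\sim\mathcal N(0,I)$ independent of it. If $|Y|\ge\alpha^5$ and $|Z|\le1/\alpha$, then $Y$ lies in the ball around $Y^*$. Condition on $Y^*$ and on the part of $Z$ orthogonal to the direction above. The event then confines the remaining coordinate of $Z$ to an interval of length $K\tau/\varsigma$. We conclude by (F1) and $\mathbb P(|Z|>1/\alpha)\le\tau$. ∎

## C Random slices

A *slice* is a matrix $E=[e_1,\xi,\xi']\in\mathbb R^{n\times3}$, where $\xi,\xi'$ are independent standard Gaussian vectors. For $t\in\mathbb R^3$, let

$$h(t)=g(Et),\qquad\zeta_k(t)=z_k(F^{-1}(Et)),\qquad\nu_k=E^\top u_k.$$

The *window* consists of layers $l,l+1,l+2$. Fix a $\sigma^2$-net $\mathcal T$ of the unit sphere $\mathbb S^2$, of size $O(\sigma^{-4})$, that contains $t^\circ=(1,0,0)$.

The slice is *regular* if the following hold.

- **(R0)** The singular values of $E$ lie in $[\alpha^5,\Lambda]$.
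- **(R1)** At no $t\in\mathbb S^2$ do three distinct neurons, at least two of them new, all have $|\zeta(t)|\le\tau$.
- **(R2)** For every gate pattern occurring on $\mathbb S^2$ and all distinct new $j,k$, we have $|s_j|\ge\gamma$ and $|\nabla\zeta_j\times\nabla\zeta_k|\ge\gamma^2$. If $\ell(j)<\ell(k)$, we also have $|c_{kj}|\ge\gamma$.
- **(R3)** $|\zeta_k(t)|\ge\rho$ for all new $k$ and all $t\in\mathcal T$.

It is *transversal* if $|\nu_k|\ge\alpha^{0.01}$ and $|\nu_j\times\nu_k|\ge\alpha^{0.71}$ for all distinct $j,k$ in the window.

### C.1 Most slices are regular and transversal

**Lemma 5.** *The probability that $\Omega$ holds and the slice is not regular is at most $\alpha^3$. For each network in $\Omega$, the slice is transversal with probability at least $0.9$.*

*Proof.* By (F1) to (F3) and rotation invariance, (R0) fails with probability at most $\alpha^4$. We reveal the old layers, then $E$, then the new layers row by row, and finally $b$. At each step we discard the outcomes that already contradict $\Omega$ or (R0). At a fixed $t$, the pre-activation in (1) of each new neuron is then conditionally Gaussian, with variance at least $\alpha^{11}$.

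*(R1).* Fix a triple of neurons and a point $t$. The vector $Et$ is Gaussian with covariance $(1-t_1^2)I$. We apply (F1) to the new neurons, and Lemma 4 to the old one if there is one. All three have $|\zeta(t)|\le2\tau$ with probability at most $K\tau^3(1-t_1^2)^{-1/2}$.

This bound is integrable on $\mathbb S^2$, so the set of such $t$ has expected area at most $K\tau^3$. If the triple violates (R1), Lipschitz continuity gives this set area at least $\tau^2/K$. Markov's inequality and a union over triples bound the failure probability by $K\tau\le\alpha^4$.

*(R2).* Under (R1), at most two new gates vary on a cap of radius $\tau/K$. So at most $K/\tau^2$ patterns of new gates occur on $\mathbb S^2$.

Let $j$ be revealed before $k$. The list of patterns of the new layers before $\ell(k)$ is known before the row of $k$ is drawn. If the list is longer than $K/\tau^2$, then (R1) fails. Otherwise, fix a pattern on it, and a unit vector $w\perp\nabla\zeta_j$.

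Up to a sign and a normalizing factor that is at least $\Lambda^{-2}$, the number $w^\top\nabla\zeta_k$ is a Gaussian linear form in the row of $k$. Its variance is at least $\alpha^{O(1)}$, by Lemma 1(b) and (R0). The same holds for $c_{kj}$ when $\ell(j)<\ell(k)$, by Lemma 2(b). Each is thus smaller than $\gamma$ in absolute value with probability at most $K\gamma$.

Taking instead a fixed $w$ bounds the probability that $|\nabla\zeta_k|<\gamma$, for every new $k$. Together, $|\nabla\zeta_j|\ge\gamma$ and $|w^\top\nabla\zeta_k|\ge\gamma$ give the bound on the cross product. Finally, no pattern depends on $b$, and $s_j$ is a Gaussian linear form in $b$ with variance at least $\alpha^{O(1)}$. The union over patterns and neurons is at most $K\gamma\le\alpha^4$.

*(R3).* By (F1) and a union bound, it fails with probability at most $K\rho\le\alpha^4$.

*Transversality.* The second coordinate of $\nu_k$ is standard Gaussian. The first coordinate of $\nu_j\times\nu_k$ is $\sin\angle(u_j,u_k)$ times the determinant of a $2\times2$ standard Gaussian matrix, and this determinant has density $e^{-|x|}/2$. With probability $1-O(m^2/\Lambda^2)$, all these Gaussians and determinants exceed $\Lambda^{-2}$ in absolute value. Now apply Lemma 2(a). ∎

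For the rest of Appendix C, assume that $\Omega$ holds, that the slice is regular and transversal, and that the old layers are known with error $\varepsilon$.

### C.2 Tracing the zero sets

A *vertex* is a point of $\mathbb S^2$ at which two new neurons vanish. A *curve* is a connected component of the zero set of a new neuron in $\mathbb S^2$.

**Lemma 6.** *The curves are simple closed spherical polygons, with at most $K$ vertices in total. With $K$ evaluations of $g$ and $K$ further operations, we can find:*

- *every curve, with its vertices in order and its arcs to accuracy $K\varepsilon$;*
- *for each vertex, four points of $\mathcal T$ within $K\sigma$ of it, one in each adjacent region, which we call its witnesses;*
- *for each vertex, which of its two curves belongs to the later layer, or that the layers are equal.*

*Proof.* By (R1), at most two new neurons $j,k$ vanish on a cap of radius $\tau/K$. Let $\ell(j)\le\ell(k)$. On this cap $\zeta_j$ is linear and $\zeta_k=\zeta_k^0+c_{kj}\phi(\zeta_j)$, with $\zeta_k^0$ linear.

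By (R2), the cap contains at most one vertex. Four arcs of great circles leave a vertex, and opposite arcs belong to the same neuron. They bound four convex sectors, each of angle at least $\gamma^2/K$. Away from the vertices, a zero set is locally one arc. An arc cannot close up into a full great circle, because that circle would meet the great circle of another neuron of layer $l$ twice. This proves the first sentence, and shows that every arc joins two distinct vertices.

By (R3) and Lemma 3, finite differences of step $\rho/K$ give $\nabla h$ at each point of $\mathcal T$ with error $K\varepsilon$. Proposition 2 applies to $h$ as well. With (R2), it shows that different patterns on a small cap have gradients at least $\gamma^3/K$ apart. So we can tell which net points of the cap share a pattern.

Examine the cap of radius $\sigma$ around each net point. Suppose that it shows four patterns. Then $\zeta_j$ and $\zeta_k^0$ are at most $K\sigma$ in absolute value at its centre, and by (R2) there is a vertex within $K\sigma$. This vertex is orthogonal to the differences of the four gradients, which locates it to within $K\varepsilon$. We keep one net point of each pattern as a witness.

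Every vertex is found in this way, because each of its sectors contains a net point within $K\sigma^2\le\sigma/2$ of it. Repeated detections can be merged, since vertices are $\tau/K$ apart.

The witnesses are at distance at least $\rho/K$ from the arcs, so we read their cyclic order correctly from the computed vertex. The arc between two consecutive sectors lies on the great circle orthogonal to the difference of their gradients, and it leaves the vertex between the two witnesses. An arc stays $\tau/K$ away from all vertices other than its endpoints. Its other endpoint is therefore the first further vertex within $\sigma$ of the computed circle in that direction.

Finally, the curve of $j$ goes straight through the vertex. By (4) and (R2), the curve of $k$ turns by at least $\gamma^3/K$ if $\ell(k)>\ell(j)$. Otherwise it also goes straight. ∎

### C.3 Finding the window

**Lemma 7.** *Each window neuron has exactly one curve, and any two of these curves cross. From the output of Lemma 6, we can identify these curves, their layers, and the window gates at every point of $\mathcal T$.*

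*Proof.* Let $k$ be in the window. By (7), $|\nabla\zeta_k-\nu_k|\le\alpha^{0.99}$ everywhere, and $|\nu_k|\le\alpha^{-0.01}$. So $\zeta_k$ increases strictly in the direction $\nu_k$, and its zero set in $\mathbb R^3$ is the graph of a continuous homogeneous function over $\nu_k^\perp$.

On the sphere this is one curve. It lies within Hausdorff distance $O(\alpha^{0.98})$ of the great circle orthogonal to $\nu_k$. The unit normals of its arcs are within $O(\alpha^{0.98})$ of $\pm\nu_k/|\nu_k|$.

For each computed curve, take the great circle of one of its arcs, with unit normal $\nu$. Call the curve *round* if it passes within $\alpha^{0.9}$ of every point of an $\alpha$-net of that circle. All window curves are round.

Consider a round curve, and a window neuron $k$ with $|\nu\times\nu_k|>3\alpha^{0.89}$. Choose a unit $t\perp\nu$ with $\nu_k^\top t=|\nu\times\nu_k|$. The true curve has points within $2\alpha^{0.9}$ of $t$ and of $-t$. At these points $\zeta_k$ has opposite signs, so the curve crosses that of $k$.

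At most one window neuron can fail the inequality above. If two of them did, we would have

$$|\nu_j\times\nu_k|\le|\nu_j||\nu\times\nu_k|+|\nu_k||\nu\times\nu_j|\le6\alpha^{0.88},$$

contrary to transversality. For a window curve, the exception is its own neuron. Thus window curves cross pairwise, and every other round curve crosses a curve of layer $l+2$.

Define the *rank* of a round curve as the largest number of round curves in a chain ending with it, in which each curve crosses the next and belongs to an earlier layer than the next. Lemma 6 lets us compute ranks. Layers $l,l+1,l+2$ have ranks $1,2,3$, and every other round curve has rank at least $4$.

A window neuron is inactive exactly on the side of its curve that contains $t^\circ$. By (R3), the computed curves place every net point on the correct side. ∎

### C.4 Measuring the window

To *rescale* the network by positive numbers $\lambda_k$ is to replace each $(u_k,v_k)$ by $(\lambda_ku_k,v_k/\lambda_k)$. Identities (3) to (6) hold in every rescaling.

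**Lemma 8.** *With $K$ queries and $K\log(1/\eta)$ operations, we can compute the following for some rescaling of the window by factors in $[1/K,K]$:*

- *(a) $G_l$, $G_{l+1}$ and $H_l$, with error $K\eta$;*
- *(b) $U_l$, $U_{l+1}$ and $U_{l+2}$, and also $V_L^\top a$ if $l=L-2$, with error $K\varepsilon$.*

The error in (a) does not depend on $\varepsilon$.

*Proof.* (a) Let $t^*$ be a vertex of $j$ and $k$, with $\ell(j)<\ell(k)$. By (R1), every other neuron, old or new, has $|\zeta(t^*)|>\tau$. So only the gates of $j$ and $k$ vary on the ball of radius $\tau/K$ around $F^{-1}(Et^*)$.

For each witness $t$, Lemma 3 gives a point within $K\varepsilon$ of $F^{-1}(Et)$. This point lies in the ball and has the gates of the witness. By (R3), $f$ is linear within distance $\rho/K$ of it. Finite differences of the original oracle therefore give the four gradients of Proposition 2 with error $K\eta$. The two jumps in (3) have norms in $[1/K,K]$. We obtain $s_j^1/s_j^0$ with relative error $K\eta$.

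Choose one arc on the curve of each window neuron $j$, and rescale so that $|s_j|=1$ on it. By (R2), the factor lies in $[1/K,K]$. To find the sign, multiply the jump $s_j\nabla\zeta_j$ of $\nabla h$ across this arc by an adjacent witness $t$ on the active side. The result $s_j\zeta_j(t)$ has the sign of $s_j$ and absolute value at least $\gamma\rho$.

Along the curve, $s_j$ changes only at crossings with later layers, where we have measured its ratio. There are at most $K$ crossings, and their relative errors add. So we know $s_j$ on every arc with relative error $K\eta$.

By Lemma 7, any two window neurons have a common vertex, and we know the window gates around it. There (3) gives $c_{kj}=(s_j^1-s_j^0)/s_k$ with error $K\eta$. For adjacent layers, this is an entry of $G_l$ or $G_{l+1}$. For $\ell(j)=l$ and $\ell(k)=l+2$, (5) gives

$$(H_l)_{kj}=c_{kj}-(G_{l+1}DG_l)_{kj},$$

where $D$ holds the gates of layer $l+1$ at that vertex.

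(b) By Lemma 3, finite differences in $\mathbb R^n$ give $\nabla g(Et)$ at each witness with error $K\varepsilon$. Dividing a jump by $s_k$ gives $\nabla_yz_k$ for a known pattern of window gates. Differentiating (5) then yields $U_l$, $U_{l+1}$ and $U_{l+2}$ in turn. In layer $L$, $(V_L^\top a)_k=s_k$. ∎

## D Proof of Theorem 1 and Corollary 1

*The random choices.* For each stage $l=1,\dots,L-2$, draw $\lceil\Lambda\rceil$ independent slices. By Lemma 5 and Hoeffding's inequality, with probability $1-O(1/\Lambda)$, the event $\Omega$ holds, all slices are regular, and more than half of the slices of each stage are transversal.

We need an order of the neurons that is the same for all slices. Draw $\omega\sim\mathcal N(0,I_n)$, and one uniform permutation for each layer. Sort each layer by $\omega^\top u_k$, with $u_k$ of unit norm, and then apply its permutation.

By Lemma 2(a) and (F1), the sorting keys within each layer are $\alpha^4$ apart, except with probability $\alpha$. Lemma 8(b) therefore determines this order on every transversal slice. The order is uniform and independent of the weights, so the reordered weights have the original law. We apply Lemma 2 to the reordered weights.

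The intersection of these events has probability at least $1-\delta$. It depends neither on $\eta$ nor on the oracle, and we work on it from now on.

*A common scaling.* Let bars denote the rescaling of the whole network in which $\bar U_1$ has unit rows and the first column of every $\bar G_l$ has entries $\pm1$. Let $\mu_l$ be the factor of the first neuron of layer $l$. The factor of neuron $k$ in layer $l+1$ is then $\mu_l/|(G_l)_{k1}|$.

By (R2), factors in the same layer or in adjacent layers have ratio at most $K$. Hence

$$\|\bar U_l\|\le K\mu_l,\qquad\|(\Pi\bar U_l)^{-1}\|\le K/\mu_l,\qquad1/K\le\mu_{l+1}/\mu_l\le K. \tag{8}$$

*One stage.* Suppose that the old layers are known with error $\varepsilon\le\varepsilon_0$. Run Lemma 8 on each slice, returning zeros if a step fails or exceeds its time bound. Rescale layers $l+1$ and $l+2$ so that the first columns of the estimates of $G_l$ and $G_{l+1}$ have entries $\pm1$.

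On a transversal slice, this scaling of the two layers agrees with the barred one, up to a common factor and relative errors $K\eta$. That factor and the scaling of layer $l$ cancel in $T_l$ and in $G_{l+1}$. Moreover $\|(\Pi G_l\Pi^\top)^{-1}\|\le K$ by Lemma 2(b). Taking entrywise medians over the slices, we obtain estimates with

$$\|\hat T_l-\bar T_l\|\le K\eta,\qquad\|\hat G_{l+1}-\bar G_{l+1}\|\le K\eta. \tag{9}$$

Stage 1 has no old layers, so there we may take $\varepsilon=\eta$. Normalizing the rows of $U_1$ first, it also gives $\bar U_1$, $\bar U_2$ and $\bar G_1$ with error $K\eta$.

*Accumulation of errors.* Following (6), set

$$\hat U_{l+2}=\hat T_l\,\Pi\hat U_{l+1},\qquad\hat V_l=(\Pi\hat U_{l+1})^{-1}\Pi\hat G_l.$$

Let $Z_l=(\Pi\bar U_l)^{-1}\Pi\hat U_l$. Then $\|Z_2-I\|\le K\eta$, and

$$Z_{l+2}=\Big(I+(\Pi\bar U_{l+2})^{-1}\,\Pi(\hat T_l-\bar T_l)\,\Pi\bar U_{l+1}\Big)Z_{l+1}.$$

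By (8) and (9), the bracket is within $K\eta$ of the identity. Therefore

$$\|Z_l-I\|\le(1+K\eta)^L-1\le2LK\eta.$$

It follows that $\|\hat U_l-\bar U_l\|\le K\eta\mu_l$ and $\|\hat V_l-\bar V_l\|\le K\eta/\mu_l$. We rescale the estimates so that the rows of $\hat U_l$ are unit vectors. This gives $U_l$ and $V_l$ with error at most $K_1\eta$, where $K_1=\alpha^{-O(1)}$ depends on neither $l$ nor $\varepsilon$.

Choose $C$ so that $K_1\alpha^C\le\varepsilon_0$. After stage $l$, layers $1,\dots,l$ are known with error $K_1\eta\le\varepsilon_0$, which is what stage $l+1$ requires. By induction, every stage succeeds with $\varepsilon=K_1\eta$.

*The readout.* At the last stage, Lemma 8(b), rescaling to unit rows and medians give $V_L^\top a$ with error $KK_1\eta$. By (R3) at stage 1, all gates of (2) vanish within $\rho/K$ of $e_1$. Finite differences therefore give $a=\nabla f(e_1)$ with error $K\eta$.

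This bounds $d(\hat\theta,\theta)$, and Lemma 3 bounds $f_{\hat\theta}-f$. There are at most $L\lceil\Lambda\rceil$ slices, so Lemma 8 gives the stated costs once $C$ is large enough. ∎

*Proof of Corollary 1.* For part 1, let $\eta=\kappa\alpha^C$ and average $O(\eta^{-2}\log(\alpha^{-C}/\delta))$ repetitions of each query. With probability $1-\delta$, every average has error at most $\eta$.

For part 2, note that $f$ is $\Lambda^2$-Lipschitz. Cover the sphere by at most $(3/r)^n$ caps of radius $r=\eta/(4\Lambda^2)$. Each has probability at least $(r/3)^n$. With $(\alpha\kappa)^{-O(n)}$ examples, with probability $1-\delta$, the noise averages to at most $\eta/2$ on every cap. The average labels of the caps then form an $\eta$-oracle.

For part 3, take the weights for which the event in the proof of Theorem 1 has conditional probability at least $2/3$. By Markov's inequality, they have probability at least $1-3\delta$. For two such networks, some choice of the algorithm's randomness works for both.

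If $\sup|f_\theta-f_{\theta'}|\le\eta\le\alpha^C$, then $f_\theta$ is an $\eta$-oracle for both networks, and so $d(\theta,\theta')\le2\alpha^{-C}\eta$. If the supremum exceeds $\alpha^C$, the claim follows from (7). ∎

## E Proof of Theorem 2

Here constants may depend on $n,m,\phi,C$ and the query ball, but not on $L$.

*Smoothness uniformly in depth.* We claim that $\|\partial^\beta x_l(x)\|_{L^p}\le C_{\beta,p}$ for every multi-index $\beta$ and every $p\ge2$, uniformly in $l\le L$ and in $x$ in the ball.

We argue by induction on $|\beta|$. The sequence $\partial^\beta x_l$ is a martingale, with increments $\alpha B_l\,\partial^\beta[\phi(A_lx_{l-1})]$. By the chain rule, or by linear growth if $\beta=0$,

$$\big|\partial^\beta[\phi(A_lx_{l-1})]\big|\le C_\beta(1+\|A_l\|)^{|\beta|+1}\big(|\partial^\beta x_{l-1}|+Q_{l-1}\big),$$

where $Q_{l-1}$ is a fixed polynomial in the norms of the lower derivatives of $x_{l-1}$. Burkholder's inequality, the independence of the layers and the induction hypothesis give

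$$\|\partial^\beta x_l\|_{L^p}^2\le C'+\frac{C'}L\sum_{i<l}\|\partial^\beta x_i\|_{L^p}^2.$$

Gronwall's lemma proves the claim. Sobolev embedding then gives $\mathbb E\|f\|_{C^k}\le C_k$ on the ball, for every $k$.

*Counting.* By [20], the functions on a ball of $\mathbb R^n$ with $C^k$ norm at most $R$ have an $\eta$-net, in the supremum norm, of size $\exp(O((R/\eta)^{n/k}))$. Take $R=L$, $\eta=L^{-C}$ and $k\ge2n(C+1)$. The net has size $e^{O(\sqrt L)}$, and $f$ is within $\eta$ of it except with probability $C_k/L$. In that case the oracle answers with the nearest function of the net. Otherwise it answers exactly.

Outside the exceptional event, and for fixed randomness, the algorithm has only $e^{O(\sqrt L)}$ possible outputs.

The $L-1$ terms of the signature are independent and identically distributed. They are not constant: since $n,m\ge2$, the sign pattern of $A_{l+1}B_l$ has rank one with a probability strictly between $0$ and $1$. So any given signature has probability at most $q^{L-1}$, for some $q<1$. The probability of success is at most

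$$C_k/L+e^{O(\sqrt L)}q^{L-1}\longrightarrow0.$$

For Gaussian noise, replace $f$ by the same function of the net. By the chain rule for relative entropy, the two laws of a transcript of $L^C$ adaptive queries have relative entropy at most $L^C\eta^2/2$, which tends to $0$. Pinsker's inequality reduces this case to the previous one. ∎
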